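# Robust trading mechanisms under adverse selection: a simplex with fractional vertices

Claude

*Autonomous unpublished manuscript*

**Abstract** The design of a robust mechanism (ex post incentive compatible, ex post individually rational and budget balanced) for one all-or-nothing trade among $n\ge 2$ risk-neutral traders is studied when values are interdependent. Signals lie in intervals, values are twice continuously differentiable and satisfy strict single crossing, and the worst signal of any trader rules out gains from trade. Every robust trade rule is shown to be, up to a null set, a unique mixture of kernels indexed by the profiles at which the gains from trade vanish. If selection is also adverse, so that a signal making one trader keener to trade makes no other trader keener, then every normalized mixture is robust and the robust mechanisms form a simplex. This extends the posted price theorem of Hagerty and Rogerson to interdependent values and to any number of traders. The trading vertices are all posted prices exactly when values are private wherever trade is efficient. They are given in closed form for additively separable values. The same simplex contains the trade rule of every bounded, budget balanced mechanism that never trades at a loss and stays Bayesian incentive compatible under small perturbations of continuous, positive belief densities.

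**Keywords** Mechanism design · Bilateral trade · Robustness · Interdependent values · Extreme points · Choquet representation

## 1 Introduction and background

Traders with private information need rules that decide whether they trade and at what price. Such rules are called robust if the payments balance and if truthful reporting and participation remain optimal whatever the other parties know. For a buyer and a seller who know their own values, robust mechanisms are essentially lotteries over posted prices (Hagerty and Rogerson 1987; Čopič and Ponsatí 2016). Pınar (2018) gave this fact a polyhedral form. With $m$ types, his linear system defines an $m$-simplex with 0/1 vertices, one for each posted price and one for no trade.

Private values are a special case. A seller's willingness to sell is often bad news for the buyer (Akerlof 1970), and the theory of robust mechanism design of Bergemann and Morris (2005) allows for such interdependence. A posted price is then no longer robust, because whether the buyer should accept it depends on what the seller knows. We ask what takes its place.

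Pınar's theorem makes two assertions: the feasible set is a simplex, and its vertices are integral. We show that the first survives adverse selection, while the second characterizes private values. As an example, let the buyer and the seller observe $t_B,t_S\in[0,1]$ and value the good at $t_B+\gamma t_S$ and $t_S+\gamma t_B$, where $0\le\gamma<1$. Post a threshold $\zeta\in(0,1)$. If $t_S<\zeta<t_B$, trade

$$\text{with probability }\left(\frac{(t_B-\zeta)(\zeta-t_S)}{\zeta(1-\zeta)}\right)^{\gamma/(1-\gamma)}\text{ at the price }(1-\gamma)\zeta+\gamma(t_B+t_S).\tag{1}$$

Otherwise do not trade. Our results imply that, up to a null set, every robust mechanism is a unique lottery over these mechanisms and no trade.

We make three contributions. They hold for any number of traders and for nonlinear, nonseparable $C^2$ values. Throughout, values satisfy strict single crossing, and the worst signal of any trader rules out gains from trade.

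1. For interdependence of either sign, every robust trade rule is a unique mixture of kernels, one for each profile with zero gains from trade (Theorem 1). No regularity of the mechanism is assumed.
2. Under adverse selection, each normalized kernel is itself robust, so the robust rules form a simplex (Theorem 2). If some trader's signal is strictly adverse at all zero-gain profiles, no deterministic robust mechanism trades outside a null set.
3. Under adverse selection, weakening ex post incentive compatibility to Bayesian incentive compatibility for an arbitrarily small neighborhood of beliefs adds no trade rule, provided the budget balances and trade never occurs at a loss (Theorem 3).

The earlier extensions of the posted price theorem known to us keep private values. Kuzmics and Steg (2017) treat deterministic provision of a public good to many agents. Gerstgrasser et al. (2019) treat several units, and Hagen and Hernando-Veciana (2021) treat deterministic trade in several goods. Babaioff et al. (2026) show that randomized mechanisms can greatly outperform posted prices if money may be burned.

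For interdependent values, Fieseler et al. (2003) study when Bayesian mechanisms permit efficient trade. Dobzinski et al. (2025) study welfare approximation with separable values. They adopt Bayesian constraints after showing that ex post constraints can prevent approximation. To our knowledge, the set of robust mechanisms had not been described for interdependent values, even in the linear example above.

Our method comes from potential theory. Budget balance says that the trade rule is a fixed point of a positive integral operator, which is singular where the gains from trade vanish. We represent its fixed points in the manner of Martin boundary theory (Doob 1959), using a Riesz decomposition and a Doeblin minorization. These tools are classical. For affine values the kernels are also familiar: they are the Dirichlet densities, whose fixed point property underlies Sethuraman (1994), and for two traders they are the kernels of the Euler–Poisson–Darboux equation. The main work is to prove, for general values, that each zero-gain profile carries exactly one kernel and that adverse selection makes this kernel monotone.

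Section 2 formulates the problem and Sect. 3 solves it. Section 4 treats a planner's choice of mechanism and computes the vertices for separable values. Section 5 treats ambiguity in the traders' beliefs.

## 2 Initial formulation

There are $n\ge2$ risk-neutral traders and one trade, which either takes place or does not. Trader $i$ observes a signal $s_i\in[0,1]$. Write $S=[0,1]^n$ and $\mathbf 1=(1,\dots,1)$. Inequalities between profiles, strict or weak, hold in every coordinate. "Almost everywhere" (a.e.) refers to Lebesgue measure.

The net value of the trade to trader $i$ is $v_i(s)$, where $v_i\in C^2(S)$. For a seller it is minus the value of the good given up. Signals are oriented so that a higher signal makes its holder keener to trade. In the example above, $s_1=t_B$ and $s_2=1-t_S$. The *gains from trade* are $W=\sum_i v_i$. Put

$$a_i=\partial_i v_i,\qquad \omega_i=\partial_i W,\qquad D=\{s\in S:W(s)\ge0\}.$$

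We always assume the following.

**(A1)** *Strict single crossing:* $a_i>0$ and $\omega_i>0$ on $S$ for all $i$.

**(A2)** *Overlap:* $W(\mathbf 1)>0$, and $W(s)\le0$ whenever some $s_i=0$.

Assumption (A2) plays the role of the common type space in the private value model. The next assumption is imposed only where stated. It includes private values as a special case.

**(A3)** *Adverse selection:* $\partial_jv_i\le0$ on $D$ for all $j\ne i$.

A *mechanism* consists of a trade rule $p:S\to[0,1]$ and expected payments $x_i:S\to\mathbb R$. The utility of trader $i$ is $U_i=v_ip-x_i$. The mechanism is *robust* if, for all $i$, $s$ and $\sigma\in[0,1]$,

$$U_i(s)\ge v_i(s)p(\sigma,s_{-i})-x_i(\sigma,s_{-i}),\tag{2}$$

$$U_i(s)\ge0,\tag{3}$$

$$\textstyle\sum_j x_j(s)=0.\tag{4}$$

These are ex post incentive compatibility, ex post individual rationality and budget balance. With private values, (2) is dominant strategy incentive compatibility. A trade rule is robust if it belongs to a robust mechanism.

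The *frontier* is

$$\Gamma=\{z\in[0,1)^n:W(z)=0\}.$$

By (A1) and (A2), it is a nonempty subset of the open cube. For $z\in\Gamma$ put

$$O_z=\{s\in S:s>z\},\qquad B_z=\{s\in S:s\ge z\},\qquad A_i(z)=\frac{a_i(z)}{\omega_i(z)},\qquad A(z)=\sum_iA_i(z).$$

Private values give $A_i=1$, and (A3) gives $A_i\ge1$. The *posted price mechanism* at $z$ trades exactly on $O_z$ and then charges trader $i$ the amount $v_i(z)$.

## 3 The transformed problem and its solution

We first eliminate the payments by the usual envelope argument. Define

$$L_ip(s)=\int_0^{s_i}a_i(\sigma,s_{-i})\,p(\sigma,s_{-i})\,d\sigma,\qquad L=\sum_iL_i .$$

**Lemma 1** *A mechanism is robust if and only if $p$ is nondecreasing, $x_i=v_ip-L_ip$ for all $i$, and*

$$Wp=Lp.\tag{5}$$

*Proof* Let $s\le s'$ differ only in coordinate $i$. The two constraints (2) between these profiles read

$$(v_i(s')-v_i(s))\,p(s)\le U_i(s')-U_i(s)\le(v_i(s')-v_i(s))\,p(s').$$

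Since $a_i>0$, they hold for all such pairs exactly when $p$ is nondecreasing in $s_i$ and $U_i(s)=U_i(0,s_{-i})+L_ip(s)$.

Condition (4) says that $\sum_jU_j=Wp$. When $s_i=0$ the right side is at most zero, so (3) forces $U_i(0,s_{-i})=0$. This gives necessity. Sufficiency follows from the same equivalences and $L_ip\ge0$. □

If $p(s)=0$, the lemma gives $x_i(s)=0$. Otherwise one may charge $x_i/p$ when trade occurs and nothing when it does not. So (3) and (4) can be met in every realization.

Let $Kp=Lp/W$ on $\{W>0\}$ and $Kp=0$ elsewhere. For functions vanishing on $\{W\le0\}$, equation (5) is $p=Kp$. We now build one solution for each $z\in\Gamma$. Put

$$g_z(s)=\prod_i(s_i-z_i)^{A_i(z)-1}\ \text{ on }O_z,\qquad g_z=0\ \text{ elsewhere},$$

and write $r_i=\omega_i(z)(s_i-z_i)$ and $\rho=\sum_ir_i$.

**Lemma 2** *There is $\lambda>0$, independent of $z$, such that $K^k(g_ze^{\lambda\rho})$ decreases, as $k\to\infty$, to a solution $G_z$ of* (5). *Moreover $G_z=g_z\varphi_z$, where $\varphi_z$ is continuous on $B_z$ and $e^{-\lambda\rho}\le\varphi_z\le e^{\lambda\rho}$.*

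*Proof* Let $s^{i,b}$ be $s$ with its $i$th coordinate replaced by $z_i+b(s_i-z_i)$. Let $\mathbb E_i$ denote expectation over $b\in[0,1]$ with density $A_ib^{A_i-1}$. For continuous $\varphi$ on $B_z$, a change of variable gives $K(g_z\varphi)=g_zT\varphi$, where

$$T\varphi(s)=\sum_i\frac{r_i}{\rho}\,\mathbb E_i\big[\eta_i\,\varphi(s^{i,b})\big],\qquad \eta_i=\frac{a_i(s^{i,b})\,\rho(s)}{a_i(z)\,W(s)} .$$

The $a_i$ are Lipschitz, and $W=\rho+O(\rho^2)$ on $B_z$. Both $a_i$ and $W/\rho$ lie between positive constants. Hence there is $C_0>0$, independent of $z$, with

$$(1+C_0\rho)^{-1}\le\eta_i\le1+C_0\rho .$$

Setting $T\varphi(z)=\varphi(z)$ makes $T$ a positive linear operator on $C(B_z)$.

Choose $\theta>0$ such that $\mathbb E_i(1-b)=1/(A_i+1)\ge n\theta$ for all $i$ and $z$. For $t\ge0$ we have

$$\mathbb E_ie^{t(1-b)}\ge1+n\theta t,\qquad F:=\mathbb E_ie^{-t(1-b)}\le\frac1{1+n\theta t}.$$

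The first inequality follows from $e^y\ge 1+y$. For the second, integration by parts gives $F=1-(t/A_i)\,\mathbb E_i[b\,e^{-t(1-b)}]$. Two nondecreasing functions of $b$ have nonnegative covariance, so $F\le1-tF/(A_i+1)$.

Now $\rho(s^{i,b})=\rho-r_i(1-b)$. Using $\sum_ir_i^2\ge\rho^2/n$ and the concavity of $r\mapsto r/(1+n\theta\lambda r)$, we obtain

$$Te^{\lambda\rho}\le\frac{1+C_0\rho}{1+\theta\lambda\rho}\,e^{\lambda\rho},\qquad Te^{-\lambda\rho}\ge\frac{1+\theta\lambda\rho}{1+C_0\rho}\,e^{-\lambda\rho},\qquad T\rho\le(1+C_0\rho)(1-\theta)\rho .$$

Take $\lambda=2C_0/\theta$. Then $T^ke^{\lambda\rho}$ decreases in $k$ and stays above $e^{-\lambda\rho}$.

It remains to show that the convergence is uniform. Put $\psi=\rho e^{\lambda\rho}$. Since $\rho(s^{i,b})\le\rho(s)$,

$$T\psi\le\min\{\rho\,Te^{\lambda\rho},\,e^{\lambda\rho}\,T\rho\}\le\beta\psi,\qquad \beta=\max\Big\{\frac{1+\theta}{1+2\theta},\,1-\theta^2\Big\}<1.$$

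Here we use the first term of the minimum when $C_0\rho\ge\theta$ and the second otherwise. Also $0\le e^{\lambda\rho}-Te^{\lambda\rho}\le e^{\lambda\rho}-e^{-\lambda\rho}\le2\lambda\psi$. Successive iterates therefore differ by at most $2\lambda\beta^k\psi$. Their limit $\varphi_z$ is continuous and satisfies $T\varphi_z=\varphi_z$. □

The construction shows that $G_z$ is integrable and that $G_z(s)$ is jointly Borel in $(z,s)$.

To prove that there are no other basic solutions, we pass to measures. All measures below are nonnegative, and $\|\nu\|$ denotes total mass. For a finite Borel measure $\nu$ on $D$, define $L\nu$ by

$$\int f\,dL\nu=\sum_i\int a_i(y)\int_{y_i}^1f(\sigma,y_{-i})\,d\sigma\,d\nu(y).\tag{6}$$

This measure is carried by $\{W>0\}$, and we put $K\nu=L\nu/W$. By Fubini's theorem, these definitions agree with the earlier ones when $\nu$ has a density. We identify a density with its measure.

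Call a finite measure $\nu$ *balanced* if $W\nu=L\nu$. A balanced measure has no mass on $\{W=0\}$. Indeed, every point $y$ of that set has some $y_i<1$, and then $\int_{y_i}^1d\sigma/W(\sigma,y_{-i})=\infty$, whereas $K\nu\le\nu$ is finite. So $\nu$ is balanced exactly when $K\nu=\nu$. Call a finite measure $u$ on $\{W>0\}$ *solvent* if $Ku\le u$.

We use three elementary facts.

**(F1)** If $\nu$ is carried by an upward closed set, then so is $K\nu$.

**(F2)** If $u$ is solvent, then $K^ku$ decreases to a measure $Hu$, which is balanced by dominated convergence. The minimum $\nu\wedge\nu'$ of two balanced measures is solvent, because $K$ preserves order.

**(F3)** A balanced measure carried by $\{W\ge\delta\}$, with $\delta>0$, is zero. Each application of $K$ raises one coordinate, with density $O(1/\delta)$, and the increments sum to at most $n$. Hence $\|\nu\|=\|K^k\nu\|\le\|\nu\|(C/\delta)^k/k!\to0$.

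**Lemma 3** *Let $z\in\Gamma$. Every balanced measure carried by $B_z$ is a multiple of $G_z$.*

*Proof* All measures in this proof are carried by $B_z$. Write $A=A(z)$, and let $c,C$ denote positive constants independent of $w$. Choose $\ell>0$ such that $W(s)\ge\max_i(s_i-z_i)/\ell$ on $B_z$. Choose $w_0>0$ such that $z+2\ell w_0\mathbf 1\in S$.

*Step 1: the mass near $z$.* For a solvent measure $u$, put

$$J_u(w)=\int(w-W)_+\,du .$$

This function is Lipschitz, and $\int_{\{W<w\}}W\,du=wJ_u'(w)-J_u(w)$ for almost every $w$.

Let $w\le w_0$, and let $y\in B_z$ satisfy $W(y)<w$. The ray from $y$ in direction $i$ reaches level $w$ inside the cube $[z,z+\ell w\mathbf 1]$. By the mean value theorem, it does so after a distance $(w-W(y))/\omega_i(\xi)$ for some $\xi$ in that cube. So (6) gives

$$Lu\{W<w\}=(A+O(w))\,J_u(w),$$

where the error bound does not depend on $u$. Since $Lu\le Wu$, it follows that $wJ_u'\ge(A+1-Cw)J_u$. Thus $e^{Cw}w^{-A-1}J_u(w)$ is nondecreasing on $(0,w_0]$. Consequently

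$$\Phi(u):=\lim_{w\downarrow0}w^{-A-1}J_u(w)\quad\text{exists, and}\quad\Phi(u)\le e^{Cw_0}w_0^{-A}\,\|u\|.\tag{7}$$

The functional $\Phi$ is additive and positively homogeneous.

If $u$ is balanced, the same argument shows that $e^{-Cw}w^{-A-1}J_u(w)$ is nonincreasing. In that case $\Phi(u)=0$ implies $J_u(w_0)=0$, and then $u=0$ by (F3).

*Step 2: $\Phi(u-Hu)=0$ for every solvent $u$.* Put $e=u-Ku$. Then $u-Hu=\sum_{k\ge0}K^ke$, which is solvent. The measure

$$u_\delta=\sum_{k\ge0}K^k\big(e\,1_{\{W\le\delta\}}\big)$$

is also solvent. By (F1) it agrees with $u-Hu$ on $\{W\le\delta\}$, so $\Phi(u_\delta)=\Phi(u-Hu)$. Since $e$ is carried by $\{W>0\}$, dominated convergence gives $\|u_\delta\|\to0$ as $\delta\downarrow0$. Now apply (7).

*Step 3: $\Phi(\nu\wedge\nu')>0$ for all nonzero balanced $\nu,\nu'$.* By Step 1, for all small $w$,

$$\nu\{W<w\}\ge J_\nu(w)/w\ge cw^A.\tag{8}$$

This mass lies in $[z,z+\ell w\mathbf 1]$. In the identity $\nu=K^n\nu$, keep only the term whose $k$th step moves coordinate $k$, for $k=1,\dots,n$. We have $W\le Cw$ on $[z,z+2\ell w\mathbf 1]$. So this term sends a unit mass at any point of $[z,z+\ell w\mathbf 1]$ to a density of at least $cw^{-n}$ on

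$$Q_w=[z+\ell w\mathbf 1,\ z+2\ell w\mathbf 1].$$

Hence $\nu$ dominates $cw^{A-n}$ times Lebesgue measure on $Q_w$. The same holds for $\nu'$, so $(\nu\wedge\nu')(Q_w)\ge cw^A$. Since $W\le Cw$ on $Q_w$, we get $J_{\nu\wedge\nu'}(2Cw)\ge cw^{A+1}$, which proves the claim.

*Step 4: conclusion.* Let $\nu\neq0$ be balanced, scaled so that $\Phi(\nu)=\Phi(G_z)$. Put $u=\nu\wedge G_z$. The measures $\nu-Hu$ and $G_z-Hu$ are balanced and have the same value of $\Phi$. Their minimum is $u-Hu$. By Steps 2 and 3, one of them is zero. By Step 1, so is the other. Thus $\nu=G_z$. □

We can now describe all solutions. We use Choquet's theorem: every point of a metrizable compact convex subset of a locally convex space is the barycenter of a Borel probability measure carried by its extreme points (Phelps 2001, Sect. 3).

**Theorem 1** *Assume* (A1) *and* (A2).

1. *An integrable function $p\ge0$ satisfies* (5) *a.e. if and only if*
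$$p=\int_\Gamma G_z\,d\mu(z)\quad\text{a.e.}\tag{9}$$
*for some Borel measure $\mu$ on $\Gamma$. This measure is unique.*
2. *A function agrees a.e. with a robust trade rule if and only if it has the form* (9) *and agrees a.e. with a nondecreasing function with values in $[0,1]$.*

*Proof* Mixtures of the $G_z$ satisfy (5) by Fubini's theorem. Conversely, let $p\ge0$ satisfy (5) a.e. Then $p=0$ a.e. outside $D$, so $p$ is a balanced measure. We may assume $\|p\|=1$.

Let $\mathcal B$ be the set of balanced probability measures. For continuous $f$, the function integrated against $\nu$ in (6) is continuous. So $\mathcal B$ is convex, weakly compact and metrizable.

Let $\nu$ be an extreme point of $\mathcal B$ that gives no mass to the upper faces $\{s_i=1\}$. Let $z_i<1$ be the least value of $s_i$ on the support of $\nu$. We claim that $W(z)=0$. If $W(z)>0$, then (F3) gives $\nu=0$, which is impossible.

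Suppose that $W(z)<0$, and choose $\tau>z$ with $W(\tau)<0$. By (F1), the measure $u_i=\nu1_{\{s_i>\tau_i\}}$ is solvent. Both $Hu_i$ and $\nu-Hu_i$ are balanced, so extremality makes $Hu_i$ a multiple of $\nu$. But $\nu$ charges $\{s_i\le\tau_i\}$ and $Hu_i$ does not. Hence $Hu_i=0$. Every $s\in D$ has $s_i>\tau_i$ for some $i$, so

$$\nu=K^k\nu\le\sum_iK^ku_i\longrightarrow0,$$

a contradiction. Thus $z\in\Gamma$, and Lemma 3 gives $\nu=G_z/\|G_z\|$.

Apply Choquet's theorem to $p$. Since $p$ gives no mass to the upper faces, neither does almost any extreme point in its representation. The map $\nu\mapsto z$ is Borel, because $z_i\ge t$ is equivalent to $\int(t-s_i)_+\,d\nu=0$. Push the representing measure forward by this map and divide by $\|G_z\|$. This gives (9).

For uniqueness, fix $\tau\in[0,1)^n$. If $z\ge\tau$, then $H(G_z1_{\{s>\tau\}})=G_z$. Otherwise Lemma 3 shows that this measure is a multiple of $G_z$. It vanishes on a part of $O_z$ of positive volume, so it is zero. By dominated convergence,

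$$\big\|H(p1_{\{s>\tau\}})\big\|=\int_{\{z\ge\tau\}}\|G_z\|\,d\mu(z).$$

So $p$ determines the finite measure $\|G_z\|\,d\mu(z)$ on all upper orthants, and hence determines $\mu$.

In part 2, necessity follows from Lemma 1 and part 1, since a nondecreasing function on $S$ is continuous a.e. and therefore measurable.

For sufficiency, let $q:S\to[0,1]$ be nondecreasing and satisfy (5) a.e. Put $p(s)=\sup\{q(y):y<s\}$, with $\sup\emptyset=0$. Then $p$ is nondecreasing and equals $q$ a.e. If some $s_i=0$, both sides of (5) vanish for $p$ at $s$. Otherwise, choose $y^k<s$ converging to $s$ such that $q$ satisfies (5) at each $y^k$. Then $q(y^k)\to p(s)$. Also $q(\sigma,y^k_{-i})\to p(\sigma,s_{-i})$ at every continuity point $\sigma\in(0,s_i)$ of $p(\cdot,s_{-i})$. By dominated convergence, $p$ satisfies (5) at $s$. Lemma 1 now shows that $p$ is robust. □

The remaining constraint is monotonicity. Adverse selection makes it redundant.

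**Lemma 4** *Under* (A3), *every $G_z$ is nondecreasing.*

*Proof* Let $p\ge0$ be bounded and nondecreasing, vanish on $\{W\le0\}$, and satisfy $Kp\le p$. We show that $Kp$ is nondecreasing. This suffices: $g_ze^{\lambda\rho}$ has these properties because $A_i\ge1$, so by induction all the iterates in Lemma 2 have them.

Let $s\le s'$ differ only in coordinate $j$. We may assume $W(s)>0$. We claim that for every $i$,

$$L_ip(s')-L_ip(s)\ge(v_i(s')-v_i(s))\,p(s).\tag{10}$$

For $i=j$ this follows from the monotonicity of $p$.

Let $i\ne j$. Since $p=\int_0^\infty1_{\{p>t\}}\,dt$, it is enough to treat the indicator of an upward closed set $Q\subseteq D$. If $s\notin Q$, then $L_i1_Q(s)=0$ and (10) is immediate. If $s\in Q$, let $\tau=\inf\{\sigma:(\sigma,s_{-i})\in Q\}$, and define $\tau'$ likewise for $s'$. Then $\tau'\le\tau$, and

$$L_i1_Q(s)=v_i(s)-v_i(\tau,s_{-i}),\qquad L_i1_Q(s')=v_i(s')-v_i(\tau',s'_{-i}).$$

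Since $(\tau,s_{-i})\in D$, assumptions (A1) and (A3) give

$$v_i(\tau',s'_{-i})\le v_i(\tau,s'_{-i})\le v_i(\tau,s_{-i}).$$

This proves (10). Summing over $i$ and using $p\ge Kp$, we obtain

$$W(s')\,Kp(s')\ge W(s)\,Kp(s)+(W(s')-W(s))\,p(s)\ge W(s')\,Kp(s).\qquad\square$$

Put $P_z=G_z/G_z(\mathbf 1)$. We identify trade rules that agree a.e., which disregards the breaking of ties.

**Theorem 2** *Assume* (A1)–(A3).

1. *The robust trade rules are exactly the mixtures*
$$p=\int_\Gamma P_z\,d\mu(z),\qquad\mu\ge0,\quad\mu(\Gamma)\le1,\tag{11}$$
*and $\mu$ is unique. They therefore form a simplex whose vertices are no trade and the rules $P_z$, $z\in\Gamma$.*
2. *All vertices are 0/1 valued if and only if $\partial_jv_i=0$ on $D$ for all $j\ne i$. In that case $P_z$ is the trade rule of the posted price mechanism at $z$.*
3. *If some trader $j$ satisfies $\sum_{i\ne j}\partial_jv_i<0$ on $\Gamma$, then every 0/1 valued robust trade rule vanishes a.e.*

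*Proof* By Lemmas 2 and 4, each $P_z$ is nondecreasing, takes values in $[0,1]$ and satisfies (5). The same is true of every mixture (11), which is therefore robust by Lemma 1.

Conversely, let $p$ be any measurable function with values in $[0,1]$ that satisfies (5) a.e. By Theorem 1, $p=\int P_z\,d\mu$ a.e. for a unique $\mu$. Let $s\to\mathbf 1$ through points where equality holds. Each $P_z$ is continuous at $\mathbf 1$, so Fatou's lemma gives $\mu(\Gamma)\le1$. Thus (11) is an affine bijection. The extreme points of the set of admissible $\mu$ are zero and the unit point masses. This proves part 1.

Since $P_z>0$ on $O_z$, it is 0/1 valued exactly when it equals $1_{O_z}$. By Lemma 3, this happens exactly when $1_{O_z}$ satisfies (5), that is, when

$$\sum_iv_i(z_i,s_{-i})=0\quad\text{for all }s\in O_z .$$

Each term is nonincreasing on $B_z$, and the sum vanishes at $z$. So the condition says that each term is constant on $B_z$. This holds for every $z$ if the cross derivatives vanish on $D$.

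For the converse, take $y\in(0,1)^n$ with $W(y)>0$, and fix $i$. By (A2), scaling down $y_{-i}$ produces $z\in\Gamma$ with $z_i=y_i$ and $z_{-i}<y_{-i}$. Constancy of the $i$th term gives $\partial_jv_i(y)=0$ for $j\ne i$. Such points $y$ are dense in $D$, which proves part 2.

In part 3 we have $A_j>1$ on $\Gamma$. So every $P_z$, and hence every mixture (11), is continuous in $s_j$ and vanishes at $s_j=0$. A mixture that is 0/1 valued a.e. must then vanish on almost every line in direction $j$. □

The next result records what changes without adverse selection. Its first part shows that, for two traders, (A3) is exactly the condition under which all the kernels are admissible.

**Proposition 1** *Assume* (A1) *and* (A2).

1. *If $n=2$ and every $G_z$ is nondecreasing, then* (A3) *holds.*
2. *The measure in* (9) *of a robust trade rule is carried by $\{z:A(z)\ge1\}$. For affine values, a robust rule that is not a.e. zero exists if and only if the constant $A$ is at least $1$.*

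*Proof* Take $y\in(0,1)^2$ with $W(y)>0$, and choose $z\in\Gamma$ with $z_1=y_1$. For $t>z_2$, the function

$$h(t)=(t-z_2)^{A_2-1}\varphi_z(z_1,t)=\lim_{s_1\downarrow z_1}(s_1-z_1)^{1-A_1}G_z(s_1,t)$$

is positive and nondecreasing. At $s_1=z_1$, the equation $\varphi_z=T\varphi_z$ reads

$$W(z_1,t)\,h(t)=\int_{z_2}^ta_2(z_1,\sigma)\,h(\sigma)\,d\sigma .$$

Differentiating gives $Wh'=-(\partial_2v_1)h$, so $\partial_2v_1(y)\le0$. Symmetry and continuity give (A3).

For part 2, the set $\{0<W<w\}$ has volume $O(w)$. So $w^{-1}\int_{\{W<w\}}p$ stays bounded as $w\downarrow0$. By (8), $w^{-1}\int_{\{W<w\}}G_z\to\infty$ whenever $A(z)<1$. Fatou's lemma gives $\mu\{A<1\}=0$.

If values are affine and $A\ge1$, let $p=(W/W(\mathbf 1))^{A-1}$ on $\{W>0\}$ and $p=0$ elsewhere. Then $L_ip=(A_i/A)Wp$, so $p$ is robust by Lemma 1. □

## 4 The planner's problem

Consider a planner who maximizes

$$\int_S\Big(\alpha_0\,p+\sum_i\alpha_i\,x_i\Big)\,ds,\tag{12}$$

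where $\alpha_0,\dots,\alpha_n$ are integrable functions. This covers expected gains from trade, expected proceeds and weighted sums of utilities. The prior may be any distribution with a density, independent or not. Payments are linear in $p$ by Lemma 1, so Theorem 2 has the following consequence.

**Corollary 1** *Under* (A1)–(A3), *the supremum of* (12) *over robust mechanisms equals its supremum over no trade and the vertices $P_z$.*

For two traders this is a search over one parameter. When values are additively separable, the vertices are explicit.

**Proposition 2** *Assume* (A1)–(A3) *and $v_i(s)=\sum_jv_{ij}(s_j)$. Put $w_j=\sum_iv_{ij}$. Then $P_z(s)=\prod_j\pi_j(s_j)$, where $\pi_j(t)=0$ for $t\le z_j$ and*

$$\pi_j(t)=\exp\left(-\int_t^1\frac{v_{jj}'(\sigma)-w_j'(\sigma)}{w_j(\sigma)-w_j(z_j)}\,d\sigma\right)\quad\text{for }t>z_j .$$

*When trade occurs, the net gain of trader $j$ is $w_j(s_j)-w_j(z_j)$.*

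*Proof* By (A3), $0\le\pi_j\le1$. On $(z_j,1]$, the function $(w_j-w_j(z_j))\pi_j$ has derivative $v_{jj}'\pi_j$, and it tends to zero at $z_j$. So $P=\prod_j\pi_j$ satisfies

$$L_jP=(w_j(s_j)-w_j(z_j))\,P .$$

Summing over $j$ and using $W(z)=0$ gives (5). The function $P$ is continuous on $O_z$ and $P(\mathbf 1)=1$, so Lemma 3 gives $P=P_z$. The last assertion follows from $U_j=L_jP$. □

A vertex thus has a simple implementation. A zero-gain profile $z$ is posted, and each trader's report is turned independently into a consent with probability $\pi_j(s_j)$. Trade requires all consents. Each trader then keeps the part of the gains that is due to their own signal.

For the example of Sect. 1, Proposition 2 gives (1). Put $\kappa=\gamma/(1-\gamma)$ and let the signals be independent and uniform. The expected gains from (1) are

$$\frac{(1-\gamma)\,\zeta(1-\zeta)}{(\kappa+1)(\kappa+2)},$$

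while efficient trade yields $(1-\gamma)/6$. So $\zeta=1/2$ is optimal among all robust mechanisms, and it attains the fraction

$$\frac{3(1-\gamma)^2}{2(2-\gamma)}$$

of the efficient gains. This fraction is $3/4$ at $\gamma=0$ and $1/4$ at $\gamma=1/2$. Deterministic robust mechanisms attain zero for every $\gamma>0$.

The same example shows how the 0/1 polytope of Pınar (2018) deforms. Let the seller's signal $i$ and the buyer's signal $j$ lie in $\{1,\dots,m\}$. His equations (21) become

$$(1-\gamma)(j-i)\,p_{ij}=\sum_{k=i}^{j-1}p_{ik}+\sum_{\ell=i+1}^{j}p_{\ell j},\qquad i\le j.\tag{13}$$

A solution is determined by its diagonal. The numbers $d_r=\binom{r+\kappa}{r}$ satisfy $\sum_{l<r}d_l=(1-\gamma)\,r\,d_r$. Hence, for $k=1,\dots,m$, a solution is given by

$$p^{(k)}_{ij}=\frac{d_{k-i}\,d_{j-k}}{d_{k-1}\,d_{m-k}}\quad\text{for }i\le k\le j,\qquad p^{(k)}_{ij}=0\quad\text{otherwise}.$$

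It has a single nonzero diagonal entry, and its largest entry is $p^{(k)}_{1m}=1$. So the solutions of (13) with values in $[0,1]$ form an $m$-simplex. For $m=3$ and $\gamma=1/2$, its nonzero vertices are as follows.

| $k$ | $p_{11}$ | $p_{12}$ | $p_{22}$ | $p_{13}$ | $p_{23}$ | $p_{33}$ |
|---|---|---|---|---|---|---|
| 1 | 1/3 | 2/3 | 0 | 1 | 0 | 0 |
| 2 | 0 | 1/2 | 1/4 | 1 | 1/2 | 0 |
| 3 | 0 | 0 | 0 | 1 | 2/3 | 1/3 |

On a grid, the incentive constraints only bracket the increments of utility, and (13) selects one end of each bracket. It therefore describes only some of the robust mechanisms. For instance, with $m=2$ and $\gamma=0$, trading only at $(1,2)$, at price $1$, is robust but violates (13). With interval signals the increments are determined, and Theorem 2 describes all robust mechanisms.

## 5 Ambiguity in the traders' beliefs

Constraint (2) protects the mechanism against all beliefs that the traders might hold. One may hope to do better by guarding only against small errors in a given model of beliefs. We show that this adds no trade rule.

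For each $i$, fix a conditional density $f_i(s_{-i}\mid s_i)$ that is continuous and positive on $S$, and fix $\varepsilon>0$. Consider mechanisms with Borel $p$ and bounded Borel payments. Call such a mechanism *$\varepsilon$-stable* if truthful reporting maximizes the expected utility of every trader $i$, at every signal $s_i$, under every probability density within uniform distance $\varepsilon$ of $f_i(\cdot\mid s_i)$.

Lopomo et al. (2009) observed that sufficiently rich sets of beliefs force the envelope formula to hold ex post, and the first step below uses their idea. The envelope formula alone does not give ex post monotonicity. Here monotonicity follows from budget balance, through Theorems 1 and 2.

**Theorem 3** *Assume* (A1)–(A3). *If an $\varepsilon$-stable mechanism satisfies* (4) *and has $p=0$ on $\{W<0\}$, then $p$ agrees a.e. with a rule of the form* (11). *Conversely, every rule* (11) *belongs to such a mechanism.*

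*Proof* The converse follows from Theorem 2 by integrating (2).

For the direct statement, fix $i$. By uniform continuity, $[0,1]$ splits into finitely many intervals $[t_0,t_1]$ with the following property. Every signal in the interval reports truthfully under every density in the set $\mathcal F$ of densities within $\varepsilon/2$ of $f_i(\cdot\mid t_0)$. For $f\in\mathcal F$ and $t\in[t_0,t_1]$,

$$V(t):=\int U_i(t,s_{-i})\,f\,ds_{-i}=\max_\sigma\int\big[v_i(t,s_{-i})\,p(\sigma,s_{-i})-x_i(\sigma,s_{-i})\big]f\,ds_{-i}.$$

The maximands have uniformly bounded derivatives in $t$. So $V$ is Lipschitz, and $V'(t)=\int(a_ip)(t,s_{-i})\,f\,ds_{-i}$ for almost every $t$. It follows that

$$(U_i-L_ip)(t,\cdot)-(U_i-L_ip)(t_0,\cdot)$$

integrates to zero against every $f\in\mathcal F$. Since $\mathcal F$ spans all bounded Borel functions, this difference vanishes a.e. Chaining the intervals gives $U_i(s)=U_i(0,s_{-i})+L_ip(s)$ a.e. By (4),

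$$Wp-Lp=R\quad\text{a.e.},\qquad\text{where }R(s)=\sum_iU_i(0,s_{-i}).$$

Both $p$ and $Lp$ vanish on $\{W<0\}$, so $R=0$ there outside a null set $N$. Each summand of $R$ omits one variable. Hence the alternating sum of $R$ over the $2^n$ corners of any box $[y,s]$ is zero.

Let $s\in(0,1)^n$. By (A1) and (A2), $W(0,s_{-i})<0$ for every $i$. So for $y$ close to the origin, every corner of $[y,s]$ other than $s$ lies in $\{W<0\}$. By Fubini's theorem, for almost every $s$ we can choose such a $y$ with no corner in $N$. Then $R(s)=0$.

Thus $p$ takes values in $[0,1]$ and satisfies (5) a.e. The proof of Theorem 2 shows that every such function has the form (11). □

No participation constraint is assumed in Theorem 3. Its hypothesis that $p=0$ on $\{W<0\}$ follows from (3) and (4), and is weaker than they are.

## 6 Concluding remarks

Under strict single crossing, overlap and adverse selection, robust trading mechanisms have the same structure as in the private value model. A zero-gain profile is drawn before the traders report, and that profile determines the rest of the mechanism. With private values it determines a posted price. With interdependent values it determines a rule whose probability of trade vanishes near the thresholds like $\prod_i(s_i-z_i)^{A_i(z)-1}$.

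The results have three limits. Without (A3), Theorem 1 represents every robust rule, but we have not identified the extreme points that remain once monotonicity is imposed. If only $W(\mathbf 1)>0$ is retained from (A2), the proofs of Theorem 1 and of part 1 of Theorem 2 cover just those mechanisms that give each trader zero utility at the worst signal. Finally, (A1) excludes selection so adverse that a keener seller lowers the total gains from trade.
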